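# Unique Solvability Under All Shifts Implies A Priori Bounds for Continuous Complementarity Problems on an Infinite-Dimensional Second-Order Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complementarity problem defined by two mappings $F,G$ and a single second-order cone in an infinite-dimensional Hilbert space, where $F$ is bijective and $G\circ F^{-1}$ is continuous. Suppose that the problem has exactly one solution after every shift of $F$ and $G$ by constant vectors. We prove that the values of $F$ and $G$ at the solutions stay bounded when the shifts stay bounded. No monotonicity, compactness or differentiability is assumed. It follows that the Fischer–Burmeister merit function has bounded level sets if $\|F\|+\|G\|$ is coercive. For the linear problem $y=Mx+q$ with $M$ bounded, we characterize unique solvability for all $q$ by explicit conditions. It is equivalent to uniqueness together with invertibility of $M+sI$ for all $s>0$, and the latter requirement cannot be dropped. For such $M$, minimizing sequences of the merit functions converge weakly to the solution. They converge in norm if $y\ne0$ at the solution or if $M$ has closed range.

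## 1. INTRODUCTION

Let $\mathcal H$ be an infinite-dimensional real Hilbert space and fix a unit vector $e$. We write $x=x^0e+x'$ with $x'\perp e$, and denote by
$$\mathbb K:=\{x\in\mathcal H\mid x^0\ge\|x'\|\}$$
the second-order cone, which is self-dual. Given $F,G:\mathcal H\to\mathcal H$ and *shifts* $p,q\in\mathcal H$, we look for $\zeta\in\mathcal H$ such that
$$x\in\mathbb K,\quad y\in\mathbb K,\quad\langle x,y\rangle=0,\qquad x=F(\zeta)-p,\quad y=G(\zeta)-q. \tag{1}$$
When $F=I$ and $G=M$ is a bounded linear operator, one shift can be absorbed into the other. We then obtain the linear problem
$$x\in\mathbb K,\quad Mx+q\in\mathbb K,\quad\langle x,Mx+q\rangle=0. \tag{2}$$

The merit function method replaces (1) by an unconstrained minimization problem. It was developed in Hilbert space by Chiang, Pan and Chen [1], Sun and Chen [8], and Miao and Chen [4]. To use it, one wants the level sets to be bounded and the minimizing sequences to converge. In [8], bounded level sets are derived from joint monotonicity and strict feasibility, and unique solvability is derived from strong monotonicity. That article closes by asking for other conditions for unique solvability.

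In finite dimensions, these matters are tied together by Brouwer's invariance of domain. If a continuous problem has exactly one solution for all shifts, then the solution depends continuously on the shifts, and so is bounded on bounded sets. For linear problems, uniqueness for all $q$ even implies existence. This *globally uniquely solvable* (GUS) property was studied on symmetric cones by Gowda, Sznajder and Tao [2]. Yang and Yuan [9] characterized it on the finite-dimensional second-order cone by linear algebraic conditions.

Invariance of domain fails in Hilbert space. The standard substitutes need compactness or monotonicity, as in Rockafellar's local boundedness theorem [6]. Miao and Huang [5] studied the GUS property of (2) in Hilbert space by means of the Jordan product. As far as we know, it has not been shown that unique solvability by itself gives any bound on the solutions.

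In Section 3, we prove such a bound for nonlinear problems. If $F$ is bijective, $G\circ F^{-1}$ is continuous, and (1) has exactly one solution for every $(p,q)$, then $F$ and $G$ are bounded on the solutions belonging to any bounded set of shifts. The result depends on the geometry of $\mathbb K$. It is false for the nonnegative orthant of $\ell^2$, even for monotone Lipschitz mappings, and it is false for $\mathbb K\times\mathbb K$.

In Section 4, we use this theorem to determine the bounded operators for which (2) is uniquely solvable for all $q$. This answers the question of [8] for problem (2). A spectral condition appears that is redundant in finite dimensions. Without it, uniqueness does not imply existence. We then show that, for these operators, minimizing sequences converge weakly, and we determine when the solution map is norm continuous.

In what follows, $x_+$ is the projection of $x$ onto $\mathbb K$, and $\rightharpoonup$ denotes weak convergence. The boundary of a set $U$ is $\partial U$. The space of bounded linear operators on $\mathcal H$ is $\mathcal L(\mathcal H)$.

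## 2. PRELIMINARIES

This section collects the facts about $\mathbb K$ and the merit functions that we need. Put
$$Jx:=x^0e-x',\qquad [x,y]:=\langle x,Jy\rangle=x^0y^0-\langle x',y'\rangle,\qquad\det x:=[x,x].$$
We call $x$ *timelike* if $\det x>0$, that is, if $x\in\pm\operatorname{int}\mathbb K$. We call $x$ *null* if $x\ne0$ and $\det x=0$. Since $J\mathbb K=\mathbb K$, a pair $(x,y)$ is complementary if and only if $(x,Jy)$ belongs to
$$\mathcal C:=\{(a,b)\in\mathbb K\times\mathbb K\mid[a,b]=0\}.$$

**Property 2.1.**

(a) If $k,l\in\mathbb K$ and $k^0=1$, then $\|l-l^0k\|^2\le2l^0[k,l]$.

(b) If $k,l\in\mathbb K\setminus\{0\}$, then $[k,l]\ge0$, with equality only if $k$ and $l$ are null and proportional.

(c) $\mathcal C$ consists of the pairs $(\alpha k,\beta k)$ with $\alpha,\beta\ge0$, $k\in\mathbb K$, $k^0=1$ and $\alpha\beta\det k=0$.

*Proof.* Expanding $\|l'-l^0k'\|^2$ gives (a). Then (b) follows from (a), and (c) from (b). ∎

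Uniqueness of solutions is governed by the symmetric set
$$\Sigma:=\mathcal C-\mathcal C.$$

**Lemma 2.1.** *The pair $(u,v)$ belongs to $\Sigma$ in each of the following cases:*

(a) *$u=0$, or $v=0$, or $(u,v)\in\pm(\mathbb K\times(-\mathbb K))$;*

(b) *$u$ and $v$ are multiples of the same null vector;*

(c) *$v=su$ with $s>0$ and $\det u\le0$;*

(d) *$\det u\le0$, $\det v\le0$, $[u,v]<0$ and $[u,v]^2>\det u\det v$;*

(e) *$\det u\det v=0$ and $[u,v]<0$.*

*Proof.* Parts (a) and (b) follow from Property 2.1(c) and $\mathbb K-\mathbb K=\mathcal H$.

(c) Assume $u\ne0$ and put $k^\pm=e\pm u'/\|u'\|$. Then
$$2u=(\|u'\|+u^0)k^+-(\|u'\|-u^0)k^-.$$
Both coefficients are nonnegative, and $(k^\pm,sk^\pm)\in\mathcal C$.

(d) The form $[\cdot,\cdot]$ is indefinite on the plane spanned by $u$ and $v$. This plane therefore has a basis of null vectors $k,l\in\mathbb K$, and $[k,l]>0$. Write $u=\alpha k-\beta l$ and $v=\gamma k-\delta l$. The hypotheses give
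$$\alpha\beta\ge0,\qquad\gamma\delta\ge0,\qquad\alpha\delta+\beta\gamma>0.$$
After changing the sign of $(u,v)$ if necessary, all four coefficients are nonnegative. Then $(u,v)=(\alpha k,\gamma k)-(\beta l,\delta l)\in\Sigma$.

(e) If neither vector is timelike, apply (d). Otherwise one is null and the other is timelike, so $[u,v]<0$ puts us in case (a). ∎

Next we recall the merit functions. With the Jordan product $x\bullet y:=\langle x,y\rangle e+x^0y'+y^0x'$ and $x^2:=x\bullet x$, let
$$\phi_{\rm NR}(x,y):=x-(x-y)_+,\qquad\phi_{\rm FB}(x,y):=(x^2+y^2)^{1/2}-x-y.$$
The two classes studied in [8] are
$$f_{\rm LT}:=\psi_0(\langle x,y\rangle)+\psi(x,y),\qquad\widehat f_{\rm LT}:=\tfrac12\|(x\bullet y)_+\|^2+\psi(x,y),$$
with $x,y$ as in (1). Here $\psi_0$ is continuous, vanishes on $(-\infty,0]$ and increases strictly on $[0,\infty)$. We take $\psi$ to be one of
$$\psi_{\rm FB}:=\tfrac12\|\phi_{\rm FB}\|^2,\quad\psi_1:=\tfrac12\big(\|(-x)_+\|^2+\|(-y)_+\|^2\big),\quad\psi_2:=\tfrac12\|(\phi_{\rm FB})_+\|^2.$$
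By [8, Lemmas 4.1 and 4.2], there is $c>0$ such that
$$\psi(x,y)\ge c\big(\|(-x)_+\|^2+\|(-y)_+\|^2\big),\qquad\langle x,y\rangle\le\sqrt2\,\|(x\bullet y)_+\|. \tag{3}$$

Estimates of the following kind are known; see [4] for the comparison of $\phi_{\rm NR}$ with $\phi_{\rm FB}$. We include the short proof.

**Lemma 2.2.** *Let $\rho=\phi_{\rm NR}(x,y)$. Then:*

(a) *the pair $(x-\rho,y-\rho)$ is complementary;*

(b) *$\|\rho\|^2\le\langle x,y\rangle+\|x-y\|\big(\|(-x)_+\|+\|(-y)_+\|\big)$;*

(c) *$\|\rho\|\le2\|\phi_{\rm FB}(x,y)\|$.*

*Proof.* We have $x-\rho=(x-y)_+=:a$ and $y-\rho=(y-x)_+=:b$, which gives (a). Part (b) follows from the identity $\|\rho\|^2=\langle x,y\rangle-\langle a,y\rangle-\langle b,x\rangle$.

For (c), put $z=(x^2+y^2)^{1/2}$ and $\phi=z-x-y$. The vectors $x+\phi=z-y$ and $y+\phi=z-x$ lie in $\mathbb K$ by [8, Property 2.3]. Since $\|z\|^2=\|x\|^2+\|y\|^2$, their inner product is $\frac12\|\phi\|^2$. Applying (b) to them gives $\|\rho+\phi\|^2\le\frac12\|\phi\|^2$. ∎

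**Definition 2.1.** The pair $(F,G)$ is *uniquely solvable under all shifts* if (1) has exactly one solution $\zeta(p,q)$ for every $(p,q)$. An operator $M\in\mathcal L(\mathcal H)$ has the *uniqueness property* if (2) has at most one solution for every $q$. It has the *GUS property* if (2) has exactly one solution for every $q$.

Thus $M$ has the GUS property exactly when $(I,M)$ is uniquely solvable under all shifts.

## 3. A PRIORI BOUNDS AND BOUNDED LEVEL SETS

In this section we prove the main theorem. We first give a lemma that is also used in Section 4.

**Lemma 3.1.** *Let $g:\mathcal H\to\mathcal H$ be continuous, with $[u,g(a+u)-g(a)]\ge0$ for all $a$ and all null $u\in\mathbb K$. Let $k\in\mathbb K$ be null and let $s,P\in\mathbb R$. If $[k,g(a)-sa]$ is constant on $\Omega=\{a\mid[k,a]>P\}$, then*
$$g(a+k)-g(a)\in\mathbb Rk\qquad\text{for all }a\in\Omega.$$

*Proof.* Let $h$ be orthogonal to $e$ and $k$. For every real $\varepsilon$, the vector
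$$k(\varepsilon)=k+\varepsilon h+\frac{\varepsilon^2\|h\|^2}{2\|k\|^2}Jk$$
is null and belongs to $\mathbb K$. Hence $a+k(\varepsilon)\in\Omega$. The vector $z(\varepsilon)=g(a+k(\varepsilon))-g(a)-sk(\varepsilon)$ therefore satisfies $[k,z(\varepsilon)]=0$, and
$$0\le[k(\varepsilon),z(\varepsilon)]=\varepsilon[h,z(\varepsilon)]+O(\varepsilon^2).$$
Letting $\varepsilon\to0$ from both sides gives $[h,z(0)]=0$. So $z(0)$ lies in the span of $k$ and $Jk$. Since $[k,z(0)]=0$, it is a multiple of $k$. ∎

**Theorem 3.1.** *Suppose that $F$ is bijective, $G\circ F^{-1}$ is continuous, and $(F,G)$ is uniquely solvable under all shifts. Then, for every $R>0$,*
$$\sup_{\|p\|+\|q\|\le R}\big(\|F(\zeta(p,q))\|+\|G(\zeta(p,q))\|\big)<\infty.$$

*Proof.* Put $g=J\circ G\circ F^{-1}$. After renaming $Jq$ as $q$, existence and uniqueness give:

* **(E)** For all $p,q$ there is $a$ with $(a-p,g(a)-q)\in\mathcal C$.
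* **(U)** If $a\ne\tilde a$, then $(a-\tilde a,g(a)-g(\tilde a))\notin\Sigma$.

Indeed, if the difference in (U) were $c-\tilde c$ with $c,\tilde c\in\mathcal C$, both points would be solutions for the shift $(a,g(a))-c$. By Lemma 2.1(a), $g$ is injective.

Suppose that the theorem fails. By Property 2.1(c), there are points
$$a_n=\alpha_nk_n+p_n,\qquad g(a_n)=\beta_nk_n+q_n,$$
where $p_n,q_n$ are bounded, $\alpha_n,\beta_n\ge0$, $k_n\in\mathbb K$, $k_n^0=1$, $\alpha_n\beta_n\det k_n=0$, and $\alpha_n+\beta_n\to\infty$. We pass to subsequences without further mention. We may thus assume that each of $\alpha_n,\beta_n$ is bounded or tends to infinity, and that
$$k_n\rightharpoonup k\in\mathbb K,\quad k^0=1,\qquad[k_n,p_n]\to P,\qquad[k_n,q_n]\to Q.$$

We compare $a_n$ with a test point $a$. Put
$$A(a)=[k,a]-P,\quad B(a)=[k,g(a)]-Q,\qquad u_n=a_n-a,\quad v_n=g(a_n)-g(a).$$
The numbers $A_n=[k_n,a-p_n]$ and $B_n=[k_n,g(a)-q_n]$ tend to $A(a)$ and $B(a)$, and
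$$\begin{aligned}\det u_n&=\alpha_n^2\det k_n-2\alpha_nA_n+O(1),\\ \det v_n&=\beta_n^2\det k_n-2\beta_nB_n+O(1),\\ [u_n,v_n]&=-\alpha_nB_n-\beta_nA_n+O(1).\end{aligned}\tag{4}$$
Since $\|u_n\|+\|v_n\|\to\infty$, (U) gives
$$(u_n,v_n)\notin\Sigma\quad\text{for all large }n. \tag{5}$$
As $g$ is continuous, (4) and (5) remain true if the test point is replaced by a sequence converging to it. Also, (E) with $p=q=te$ provides test points such that
$$a-te\in\mathbb K,\qquad g(a)-te\in\mathbb K. \tag{6}$$
At these points $A(a)\ge t-P$ and $B(a)\ge t-Q$. We discuss three cases.

**Case 1.** *$\alpha_n$ is bounded and $\beta_n\to\infty$.*

Here $a_n$ is bounded. Choose $h\perp e$ with $\langle k',h\rangle\le0$, and put $\tau_n=a_n^0+\|h-a_n'\|$. We may assume $\tau_n\to\tau$. If $\|h\|$ was chosen large enough, then $A(h+\tau e)\ge\tau-P>0$. For the test points $h+\tau_ne$ we have $\det u_n=0$, while $[u_n,v_n]\to-\infty$ by (4). By Lemma 2.1(e), this contradicts (5).

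**Case 2.** *$\alpha_n\to\infty$ and $\beta_n$ is bounded.*

Here $g(a_n)$ is bounded. Let $\frac12\alpha_n\det k_n\to\delta\in[0,\infty]$. For a test point as in (6) with $t$ large, $v_n\in-\mathbb K$ for all $n$. If $\delta=\infty$, then $u_n\in\mathbb K$ for large $n$, which contradicts (5) by Lemma 2.1(a). Thus $\delta<\infty$. The set
$$U=\{a\mid A(a)>\delta,\ B(a)>0\}$$
is open, is nonempty by (6), and is not dense. We show that $g$ maps $\partial U$ into a line.

First let $a\in U$. For large $n$, (4) gives $\det u_n<0$ and $[u_n,v_n]<0$. Moreover, $[u_n,v_n]^2$ has order $\alpha_n^2$, whereas $\det u_n\det v_n=O(\alpha_n)$. By (5) and Lemma 2.1(d), $v_n$ must be timelike. Since $\beta_n\det k_n=0$, we have $[k_n,v_n]=-B_n<0$, so $v_n\in-\mathbb K$. By continuity of $g$, it follows that
$$\operatorname{dist}\big(g(a)-g(a_n),\mathbb K\big)\to0\qquad\text{for all }a\in\overline U. \tag{7}$$

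Next, $B=0$ on $\partial U$. Otherwise there is a point with $B(a)>0$ and $A(a)=\delta$. At this point $\det u_n=o(\alpha_n)$, and so
$$\tau_n:=u_n^0-\|u_n'\|=\frac{\det u_n}{u_n^0+\|u_n'\|}\to0.$$
For the test points $a+\tau_ne$, we get $\det u_n=0$ and $[u_n,v_n]\to-\infty$. This again contradicts (5).

Now let $a\in\partial U$. Then $[k_n,g(a)-g(a_n)]=B_n\to0$. Together with (7) and Property 2.1(a), this yields
$$g(a)-g(a_n)-\big(g(a)-g(a_n)\big)^0k_n\to0.$$
Subtract these relations for two points $a,\tilde a\in\partial U$ and take weak limits. We obtain $g(a)-g(\tilde a)\in\mathbb Rk$, as claimed.

Choose a three-dimensional affine subspace $E$ that meets both $U$ and $\mathcal H\setminus\overline U$. The closed set $E\cap\partial U$ disconnects $E$. Since $g$ is continuous and injective, every compact subset of $E\cap\partial U$ is homeomorphic to a subset of a line. By the countable sum theorem [3, Theorem III 2], $E\cap\partial U$ has topological dimension at most one. But no such set disconnects $\mathbb R^3$ [3, Theorem IV 4], a contradiction.

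**Case 3.** *$\alpha_n\to\infty$ and $\beta_n\to\infty$.*

Here $\det k_n=0$. Let $(\alpha_n,\beta_n)/(\alpha_n+\beta_n)\to(\alpha,\beta)$, and put
$$\Omega=\{a\mid A(a)>0\},\qquad U=\{a\in\Omega\mid B(a)>0\}.$$
The set $U$ is nonempty by (6). For $a\in U$, the three quantities in (4) are eventually negative. Hence (5) and Lemma 2.1(d) give
$$D_n:=[u_n,v_n]^2-\det u_n\det v_n\le0\quad\text{for all large }n. \tag{8}$$
On the other hand,
$$\frac{D_n}{(\alpha_n+\beta_n)^2}\to\big(\alpha B(a)-\beta A(a)\big)^2.$$
Therefore $\alpha B=\beta A$ on $U$. In particular $\alpha,\beta>0$, and $B=sA$ on $U$ with $s=\beta/\alpha$. It follows that $U$ is both open and closed in the half-space $\Omega$. So $U=\Omega$, and
$$[k,g(a)-sa]=Q-sP\qquad\text{for all }a\in\Omega. \tag{9}$$

Suppose first that $k$ is null. By (U) and Lemma 2.1(e), $g$ satisfies the hypothesis of Lemma 3.1. Hence $g(a+k)-g(a)\in\mathbb Rk$ for $a\in\Omega$. This contradicts (U) by Lemma 2.1(b).

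So $k$ is timelike. Let $d$ be any vector with $[k,d]=Q-sP$, and apply (E) with some $p\in\Omega$ and $q=sp+d$. We obtain $a=p+\lambda l$ and $g(a)=q+\mu l$, where $\lambda,\mu\ge0$ and $l\in\mathbb K\setminus\{0\}$. Then $a\in\Omega$ and $g(a)-sa=d+(\mu-s\lambda)l$. Since $[k,l]>0$, (9) forces
$$g(a)-sa=d.$$

Use this $a$ as a test point. Put $s_n=\beta_n/\alpha_n\to s$ and $r_n=q_n-s_np_n$. The sequence
$$z_n:=v_n-s_nu_n=r_n-d+(s_n-s)a$$
is bounded, and $D_n=[u_n,z_n]^2-\det u_n\det z_n$. By (4) and (8), $[u_n,z_n]=O(\alpha_n^{1/2})$. Since $[u_n,z_n]=\alpha_n[k_n,z_n]+O(1)$, we conclude that
$$[k_n,r_n-d]=O(\varepsilon_n),\qquad\varepsilon_n:=\alpha_n^{-1/2}+|s_n-s|\to0.$$
The implied constant depends on $d$, but $r_n$ and $\varepsilon_n$ do not.

Subtracting this estimate for two choices of $d$ shows that the functionals $\varepsilon_n^{-1}[k_n,\cdot]$ are pointwise bounded on the closed subspace $V=\{h\mid[k,h]=0\}$. By the Banach–Steinhaus theorem, the norm of $[k_n,\cdot]$ on $V$ tends to zero.

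Finally, write $k_n=\lambda_nk+h_n$, where $\lambda_n=[k_n,k]/\det k\to1$ and $h_n\in V$ is bounded. Then
$$0=\det k_n=\lambda_n[k_n,k]+[k_n,h_n]\to\det k>0.$$
This contradiction completes the proof. ∎

By symmetry, the roles of $F$ and $G$ in Theorem 3.1 may be exchanged.

**Corollary 3.1.** *Assume the hypotheses of Theorem 3.1, and suppose that $\|F(\zeta)\|+\|G(\zeta)\|\to\infty$ as $\|\zeta\|\to\infty$. For any fixed shifts, the merit functions $\|\phi_{\rm NR}\|^2$ and $\psi_{\rm FB}$ have bounded level sets. So do $f_{\rm LT}$ and $\widehat f_{\rm LT}$ with $\psi=\psi_{\rm FB}$.*

*Proof.* On any such level set, $\rho=\phi_{\rm NR}(x,y)$ is bounded by Lemma 2.2(c). By Lemma 2.2(a), $\zeta=\zeta(p+\rho,q+\rho)$. Now apply Theorem 3.1. ∎

The growth condition on $\|F\|+\|G\|$ is the one used in [8, Propositions 4.3 and 4.4]. It is automatic when $F=I$. The next example shows that Theorem 3.1 fails on two closely related self-dual cones.

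**Example 3.1.** Take $F=I$.

(a) Consider the nonnegative orthant of $\ell^2$, with standard basis $(e_j)$. Let $\varphi_j:\mathbb R\to\mathbb R$ be an increasing $1$-Lipschitz bijection with $\varphi_j(t)=t$ for $t\le1$ and $\varphi_j(j+1)=2$. The mapping $G(\zeta)=(\varphi_j(\zeta_j))_j$ is monotone and Lipschitz. For all shifts, the unique solution is
$$\zeta_j=\max\{p_j,\varphi_j^{-1}(q_j)\},$$
which lies in $\ell^2$. For $p=0$ and $q=2e_j$, it equals $(j+1)e_j$.

(b) Consider $\mathbb K\times\mathbb K$. Let $(e_j)$ be orthonormal in $e^\perp$, and put $\eta(x)=\sum_jj\max\{0,\langle x,e_j\rangle-1\}$. This sum is locally finite, so $\eta$ is continuous. For $G(\zeta_1,\zeta_2)=(\zeta_1-\eta(\zeta_2)e,\zeta_2)$, the unique solution is
$$\zeta_2=p_2+(q_2-p_2)_+,\qquad\zeta_1=p_1+(q_1+\eta(\zeta_2)e-p_1)_+.$$
The shifts $p=0$, $q=(0,2e+2e_j)$ give $\zeta_1=je$.

## 4. LINEAR PROBLEMS: SOLUTION EXISTENCE AND CONVERGENCE

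We now apply Theorem 3.1 to problem (2). Let $M\in\mathcal L(\mathcal H)$ and $T:=JM$. Then $x$ solves (2) if and only if $(x,Tx+Jq)\in\mathcal C$. The uniqueness property says that
$$(u,Tu)\notin\Sigma\qquad\text{for all }u\ne0. \tag{10}$$
Note that $[u,Tu]=\langle u,Mu\rangle$ and
$$T-sI=J\big(M+sI-2s\langle\cdot,e\rangle e\big). \tag{11}$$
Hence $T-sI$ is Fredholm of index zero whenever $M+sI$ is invertible. We consider three conditions:

* **(G1)** $M$ is injective, and $M+sI$ is invertible for all $s>0$.
* **(G2)** $\langle u,Mu\rangle\ge0$ whenever $u$ or $Mu$ is null.
* **(G3)** $T$ has no null eigenvector, and every eigenvector of $T$ with a positive eigenvalue is timelike.

Conditions (G2) and (G3) are of the kind introduced by Yang and Yuan [9]. The first lemma below adapts the matrix pencil method of [9, 10]. It also uses the Perron–Frobenius ideas for cross-positive matrices of Schneider and Vidyasagar [7].

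**Lemma 4.1.** *Conditions (G1)–(G3) imply the GUS property.*

*Proof.* **Step 1.** *There is no $u\in\mathbb K\setminus\{0\}$ with $Tu\in-\mathbb K$.*

The closed convex set $N=\{u\in\mathbb K\mid Tu\in-\mathbb K\}$ contains no line. If $0\ne u\in N$, then a line through $u$ that misses the origin meets $\partial N$ at some $\bar u\ne0$. One of $\bar u,T\bar u$ is null, so (G2) and Property 2.1(b) give $[\bar u,T\bar u]=0$. Thus $\bar u$ is a null eigenvector, contrary to (G3).

**Step 2.** *Let $k\in\mathbb K\setminus\{0\}$, let $s>0$ not be an eigenvalue of $T$, and put $u=(sI-T)^{-1}k$. Then $u\notin\partial\mathbb K$ and $Tu\notin-\partial\mathbb K$.*

Both $u$ and $Tu$ are nonzero. If $u\in\partial\mathbb K$, then $0\le[u,Tu]=-[u,k]\le0$. If $Tu\in-\partial\mathbb K$, then $0\le s[u,Tu]=[k,Tu]\le0$. In either case, Property 2.1(b) and the equation $su-Tu=k$ make $u$ a null eigenvector.

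**Step 3.** *$T$ has exactly one positive eigenvalue $\tau$, and it is algebraically simple.*

Suppose there is none. The vector $r(s)=(sI-T)^{-1}e$ lies in $\operatorname{int}\mathbb K$ for large $s$, and hence for all $s>0$ by Step 2. As $s\downarrow0$, the pair $(r(s),1)/(1+r(s)^0)$ has a weak cluster point $(r,\kappa)$. It satisfies
$$r\in\mathbb K,\quad\kappa\ge0,\quad r^0+\kappa=1,\quad Tr=-\kappa e.$$
Step 1 gives $r=0$, and then $\kappa=0$, a contradiction.

So $Tx_\tau=\tau x_\tau$ for some $\tau>0$ and $x_\tau\in\operatorname{int}\mathbb K$. Suppose that $Tz=\sigma z+\gamma x_\tau$ with $z\notin\mathbb Rx_\tau$. Choose $c$ such that $u=z-cx_\tau\in-\partial\mathbb K$. Then
$$Tu=\sigma u+\big(\gamma+c(\sigma-\tau)\big)x_\tau.$$
Since $[u,x_\tau]<0$, (G2) and (G3) imply $\gamma+c(\sigma-\tau)<0$. This excludes a Jordan chain, for which $\sigma=\tau$ and $\gamma=1$. It also excludes a second independent eigenvector $z\in\operatorname{int}\mathbb K$ with a positive eigenvalue. In that situation $c>0$ and $\gamma=0$, and we may label the eigenvalues so that $\sigma\ge\tau$.

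**Step 4.** *Positivity of the resolvent.*

By Step 3 and the Fredholm property, $\mathcal H=\mathbb Rx_\tau\oplus\operatorname{ran}(T-\tau I)$. Choose $l$ such that $[l,\cdot]$ vanishes on this range and $[l,x_\tau]=1$. Then
$$(sI-T)^{-1}z=\frac{[l,z]}{s-\tau}\,x_\tau+O(1)\qquad(s\to\tau). \tag{12}$$
For $z\in\operatorname{int}\mathbb K$, the left side lies in $\operatorname{int}\mathbb K$ for large $s$, and so for all $s>\tau$ by Step 2. Hence $l\in\mathbb K$. If $l$ were null, Lemma 3.1 with $g=T$ and $s=\tau$ would make it an eigenvector. Therefore $l\in\operatorname{int}\mathbb K$. Now (12) and Step 2 give, for every $k\in\mathbb K\setminus\{0\}$,
$$\begin{aligned}(sI-T)^{-1}k&\in\operatorname{int}\mathbb K&&(s>\tau),\\ T(sI-T)^{-1}k&\in-\operatorname{int}\mathbb K&&(0<s<\tau).\end{aligned}\tag{13}$$

**Step 5.** *Uniqueness.*

Suppose that $(u,Tu)=(a,b)-(\tilde a,\tilde b)$, where both pairs lie in $\mathcal C$ and $u\ne0$. If $u\in\operatorname{int}\mathbb K$, then $b=0$ and $Tu\in-\mathbb K$. If $Tu\in\operatorname{int}\mathbb K$, then $a=0$ and $u\in-\mathbb K$. Both contradict Step 1. By symmetry, neither $u$ nor $Tu$ is timelike.

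If $a=0$, then $u=-\tilde a$ is null and $0\le[u,Tu]=-[\tilde a,b]\le0$. Hence $b,\tilde b\in\mathbb R\tilde a$, contrary to (G3). The case $b=0$ is symmetric.

Otherwise $b=sa$ with $s>0$, and
$$(sI-T)u=\tilde b-s\tilde a\in\mathbb K\cup(-\mathbb K).$$
If this vector is zero, $u$ is timelike by (G3). If it is nonzero, then $s\ne\tau$ because $l$ is timelike, and (13) makes $u$ or $Tu$ timelike. Both are impossible.

**Step 6.** *Existence.*

Put $z=Jq$. If $z\in\mathbb K$, then $x=0$ is a solution, so assume $z\notin\mathbb K$. Any $x\in\partial\mathbb K$ with $(sI-T)x=z$ for some $s>0$ is a solution. For $s\ne\tau$, write $x(s)=(sI-T)^{-1}z$.

If $[l,z]=0$, the solutions of $(\tau I-T)x=z$ form a line parallel to $x_\tau$. This line meets $\partial\mathbb K$.

If $[l,z]>0$, then $x(s)\in\operatorname{int}\mathbb K$ for $s$ slightly larger than $\tau$, while $sx(s)\to z\notin\mathbb K$ as $s\to\infty$. So $x(s)$ meets $\partial\mathbb K$.

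If $[l,z]<0$, then $x(s)\in\operatorname{int}\mathbb K$ for $s$ slightly smaller than $\tau$. Either $x(s)$ meets $\partial\mathbb K$, or it stays in $\mathbb K$ on $(0,\tau)$. In the second event it is bounded as $s\downarrow0$, because $[l,x(s)]=[l,z]/(s-\tau)$ and $l\in\operatorname{int}\mathbb K$. A weak cluster point $x\in\mathbb K$ satisfies $Tx+z=0$, so it is a solution. ∎

**Lemma 4.2.** *Suppose that $M$ has the uniqueness property and that $M+sI$ is not invertible for some $s>0$. Then there are $x_n$ with $x_n^0\to1$ and $\phi_{\rm NR}(x_n,Mx_n)\to0$.*

*Proof.* Let $\tau$ be the largest such $s$. A noninvertible limit of invertible operators is not bounded below. So there are unit vectors $w_n$ with $(M+\tau I)w_n\to0$.

The operator $M+\tau I$ is injective. Indeed, $Mu=-\tau u$ gives
$$(u,Mu)=\big(u_+,\tau(-u)_+\big)-\big((-u)_+,\tau u_+\big),$$
which is a difference of complementary pairs. Hence $w_n\rightharpoonup0$, and $(T-\tau I)w_n\to0$ by (11).

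We claim that the range of $T-\tau I$ contains no timelike vector. Suppose that $(T-\tau I)z$ is timelike, and put $u_n=z+cw_n$. Then
$$\det u_n\to\det z-c^2,\quad\det Tu_n\to\det Tz-\tau^2c^2,\quad[u_n,Tu_n]\to[z,Tz]-\tau c^2.$$
Fix $c$ so large that all three limits are negative. For large $n$, the span of $u_n$ and $Tu_n$ also contains the timelike vector $(T-\tau I)u_n$. The form is thus indefinite on this span, and Lemma 2.1(d) contradicts (10). This proves the claim.

By separation, there is $l\in\mathbb K\setminus\{0\}$ with $[l,(T-\tau I)z]=0$ for all $z$. By (10) and Lemma 2.1(c), an eigenvector $u$ with eigenvalue $s>\tau$ would be timelike. It would also satisfy $[l,u]=0$, which is impossible. So $sI-T$ is invertible for all $s>\tau$.

The vector $r(s)=(sI-T)^{-1}e$ lies in $\operatorname{int}\mathbb K$ for large $s$. It cannot reach $\partial\mathbb K$, since there $[r,Tr]=-r^0<0$, contrary to (10) and Lemma 2.1(e). Moreover, $[l,r(s)]=l^0/(s-\tau)\to\infty$ as $s\downarrow\tau$. A weak cluster point $x$ of $r(s)/r(s)^0$ therefore satisfies
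$$x\in\mathbb K,\qquad x^0=1,\qquad Tx=\tau x.$$

Put $x_n=x+(\det x)^{1/2}w_n$. Then $x_n^0\to1$, $\det x_n\to0$ and $Tx_n-\tau x_n\to0$. So the distance from $(x_n,Tx_n)$ to $\mathcal C$ tends to zero. Since $\phi_{\rm NR}$ is Lipschitz, the lemma follows. ∎

**Theorem 4.1.** *For $M\in\mathcal L(\mathcal H)$, the following are equivalent.*

(a) *$M$ has the GUS property.*

(b) *$M$ has the uniqueness property, and there is $\kappa>0$ such that*
$$\|x\|\le\kappa\big(\|q\|+\|\phi_{\rm NR}(x,Mx+q)\|\big)\qquad\text{for all }x,q\in\mathcal H. \tag{14}$$

(c) *$M$ has the uniqueness property, and $M+sI$ is invertible for all $s>0$.*

(d) *Conditions (G1)–(G3) hold.*

*Proof.* Assume (a). By Theorem 3.1 and Lemma 2.2(a), $\|x\|$ is bounded on the set where the sum in parentheses in (14) is at most one. Positive homogeneity gives (b). Lemma 4.2 shows that (b) implies (c). By (10) and parts (a), (b), (c), (e) of Lemma 2.1, (c) implies (d). Finally, (d) implies (a) by Lemma 4.1. ∎

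The next example shows that the invertibility in (c) is needed. It also shows that our theorems cover mappings that are far from monotone.

**Example 4.1.** Let $e^\perp=\ell^2$, and let $S$ be a linear isometry of $\ell^2$ with no nonzero fixed vector. Put $Mx=x^0e-Sx'$.

Let $z=Jq$, and suppose that $(x,b)=(x,Tx+z)\in\mathcal C$. Put $w=x'+b'$, and let $\Pi$ be the projection onto the ball of radius $|z^0|$ centered at the origin. Property 2.1(c) gives
$$b^0-x^0=z^0,\qquad b^0+x^0=\max\{|z^0|,\|w\|\},\qquad b'-x'=\operatorname{sgn}(z^0)\,\Pi(w). \tag{15}$$
Consider two solutions whose data have the same $z^0$, and denote differences by $\Delta$. Then $\Delta b'=S\Delta x'+\Delta z'$. Since $\Pi$ is firmly nonexpansive,
$$\|(S-I)\Delta x'+\Delta z'\|^2\le\big|\,\|\Delta b'\|^2-\|\Delta x'\|^2\big|\le\|\Delta z'\|\big(2\|\Delta x'\|+\|\Delta z'\|\big). \tag{16}$$
For $\Delta z'=0$, this gives $\Delta x'=0$, and then $\Delta x=0$ by (15). So $M$ has the uniqueness property.

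(a) Let $S$ be the unilateral shift and $z=e_1$. By (15), a solution would satisfy $(I-S)x'=e_1$, which is impossible in $\ell^2$. Thus uniqueness does not imply existence, even for an isometry $M$.

(b) Split $\ell^2$ into mutually orthogonal planes, and let $S$ rotate each of them through $\pi/3$. Then $M$ has the GUS property by Theorem 4.1(c). However, $\langle x,Mx\rangle=-\frac12\|x\|^2$ on $e^\perp$, so no compact perturbation of $M$ is monotone.

In this case, (16) shows that the solution is Lipschitz in $z'$, uniformly in $z^0$. Changing $z^0$ in (15) with $w$ fixed moves $(x,b)$, and hence $z'$, by $O(|\Delta z^0|)$. So the solution is Lipschitz in $q$. By the contraction principle, $(I,M+N)$ satisfies the hypotheses of Theorem 3.1 for every nonlinear $N$ with a sufficiently small Lipschitz constant.

We finish with the convergence of approximate solutions.

**Theorem 4.2.** *Let $M\in\mathcal L(\mathcal H)$ have the GUS property, and let $x^*$ solve (2). Suppose that $q_n\to q$ and $\phi_{\rm NR}(x_n,Mx_n+q_n)\to0$. Then:*

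(a) *$x_n\rightharpoonup x^*$, and $Mx_n\to Mx^*$ in norm;*

(b) *$x_n\to x^*$ in norm if $Mx^*+q\ne0$ or if $M$ has closed range.*

*The solution map is norm continuous everywhere if and only if $M$ has closed range. In all cases, it is norm continuous at every point outside a set of first category.*

*Proof.* The sequence $x_n$ is bounded by (14). By Lemma 2.2(a) and Property 2.1(c),
$$x_n=\alpha_nk_n+o(1),\qquad Tx_n+Jq=\beta_nk_n+o(1),$$
where $(\alpha_nk_n,\beta_nk_n)\in\mathcal C$ and $k_n^0=1$. From any subsequence, extract one along which $\alpha_n\to\alpha$, $\beta_n\to\beta$ and $k_n\rightharpoonup k\in\mathbb K$. Then $(\beta I-\alpha T)k=Jq$ and $(\beta I-\alpha T)(k_n-k)\to0$.

If $\alpha\beta>0$, then (11) and Theorem 4.1(c) give $k_n\to k$ in norm, so $\det k=0$. If $\alpha=0$, then $x_n\to0$ in norm. If $\beta=0$, then $Mx_n+q\to0$ in norm.

In every case $(\alpha k,\beta k)\in\mathcal C$, so $\alpha k=x^*$. This proves (a). Norm convergence can fail only when $\beta=0$, that is, when $Mx^*+q=0$. If $M$ has closed range, then it is bounded below, and norm convergence follows from (a). This proves (b).

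If the range of $M$ is not closed, it is of first category, and (b) applies to every $q$ outside it. There are also unit vectors $w_n$ with $Mw_n\to0$. The points $e+w_n/2\in\mathbb K$ solve (2) for data converging to $-Me$, but they do not converge to $e$. ∎

**Corollary 4.1.** *Let $M\in\mathcal L(\mathcal H)$ have the GUS property, and let $f$ be $f_{\rm LT}$ or $\widehat f_{\rm LT}$ for problem (2), with $\psi\in\{\psi_{\rm FB},\psi_1,\psi_2\}$. Every sequence with $f(x_n)\to0$ satisfies conclusions (a) and (b) of Theorem 4.2. All level sets of $f$ are bounded, provided in the case of $f_{\rm LT}$ that $\psi_0$ is unbounded.*

*Proof.* Put $y=Mx+q$. By (3), the quantities $\|(-x)_+\|$, $\|(-y)_+\|$ and $\langle x,y\rangle$ are bounded above on the level sets in question, and along any sequence with $f(x_n)\to0$. Lemma 2.2(b) then gives
$$\|\phi_{\rm NR}(x,y)\|^2\le C(1+\|x\|),$$
so (14) bounds $\|x\|$. If $f(x_n)\to0$, another application of (3) and Lemma 2.2(b) gives $\phi_{\rm NR}(x_n,Mx_n+q)\to0$. Theorem 4.2 now applies. ∎

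## 5. CONCLUSIONS

On a single second-order cone in Hilbert space, unique solvability under all shifts forces an a priori bound whenever $F$ is bijective and $G\circ F^{-1}$ is continuous. For bounded linear operators, this leads to a complete description of the GUS property. It also gives weak convergence of minimizing sequences for the merit functions considered here, with norm convergence outside a set of data of first category. None of these results requires monotonicity.

Two questions remain open here. For nonlinear mappings we have proved boundedness only, and we do not know whether the solution map must be weakly continuous. For finite products of second-order cones, Example 3.1 rules out the nonlinear theorem, but we do not know whether the linear estimate (14) still follows from the GUS property.
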